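# Negative edges do not lower the detection threshold of regularized symmetric SPONGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric SPONGE algorithm clusters a signed graph through a generalized eigenproblem built from the normalized Laplacians of its positive and negative subgraphs. Cucuringu, Singh, Sulem and Tyagi introduced a regularized version with four parameters, and proved that it is accurate in the Signed Stochastic Block Model when the mean degree is a sufficiently large constant. We ask whether the negative edges enable it to detect clusters that it could not detect without them.

At bounded mean degree they do not. For $k$ equal clusters, some choice of the parameters gives an embedding correlated with the clusters if and only if the positive subgraph alone is above its Kesten–Stigum threshold. The failure is uniform in the parameters, so tuning them on the data does not help. For $k=2$ the method needs exactly twice the information-theoretically necessary degree. The cause is a family of rare trees that carry approximate extreme eigenvectors of both Laplacians at once. At large degree we find the threshold as a function of the parameters, and show that giving weight to both subgraphs raises it, by a factor $(3+2\sqrt2)/2$ for equal weights and the usual regularization. We also determine the threshold of the regularized Signed Laplacian, which does combine the two signs.

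## 1 Introduction

**Signed graphs and SPONGE.** In a signed graph, positive edges suggest that their endpoints belong together and negative edges suggest the opposite. The SPONGE method [CDGT19] looks for vectors that vary little along the former and much along the latter. Its symmetric version, SPONGE$_{sym}$, normalizes the two subgraphs separately and minimizes a ratio of their Laplacian forms, shifted by parameters $\tau^+$ and $\tau^-$.

**Regularization.** Normalized Laplacians of sparse random graphs do not concentrate. Cucuringu, Singh, Sulem and Tyagi [CSST20] therefore add a weak complete graph to each subgraph, with strengths $\gamma^+$ and $\gamma^-$. They prove a small mis-clustering rate once the mean degree exceeds a large constant, and ask how the regularization should be tuned from data.

**Motivation.** It is observed in [CSST20] that the negative subgraph drops out of the algorithm as $\tau^+\to\infty$. One expects this limit to be wasteful, because the signal-to-noise ratios of the two subgraphs add. We show that, for detection at bounded degree, it is the best available choice.

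The reason is as follows. A sum of two noisy matrices is usually more informative than either one because the signals add, while the spectral edges of the noise combine only in quadrature. For the two regularized Laplacians, the edges add as well. Consider a tree in which every leaf of a positive star is the centre of a negative star, every leaf of which is the centre of a positive star, and so on. It carries a vector that is nearly extremal for both matrices. A signal that lies below the edge in each subgraph therefore stays below the edge in every combination.

**Paper outline.** Section 2 defines the algorithms and the model, and Section 3 states the results. Section 4 analyzes SPONGE$_{sym}$, and Section 5 the Signed Laplacian. Section 6 discusses limitations and open questions. The Appendix states the tools that we quote.

### 1.1 Notation

On $\mathbb R^n$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_v x_vy_v$ and its norm, so a delocalized unit vector has entries of order one. We write $x\otimes x$ for the operator $y\mapsto\langle x,y\rangle x$, and $\preceq$ for the semidefinite order. Scalars stand for multiples of the identity. A signed graph has adjacency matrix $A=A^+-A^-$, and its subgraphs $G^\pm$ have degree matrices $D^\pm$. "With high probability" (whp) refers to $n\to\infty$.

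### 1.2 Related literature on signed clustering and detection thresholds

**Signed clustering.** The closest work is [CSST20], whose guarantee for sparse graphs is a sufficient condition with unspecified constants. At logarithmic or larger degree, Mercado et al. [MTH19] analyze power means of the two Laplacians, and Wang et al. [WWS22] study exact recovery. We know of no earlier detection threshold for SPONGE$_{sym}$ at bounded degree.

**Detection thresholds.** Heimlicher et al. [HLM12] conjectured the threshold for two-cluster block models with edge labels. Impossibility below it is proved in [LMX15]. Non-backtracking methods [BLM18] attain it, as shown in [SKLZ15] for signs and in [SM22] for general labels.

**Regularization and the Bethe Hessian.** Zhang and Rohe [ZR18] explain the failure of unregularized spectral clustering through small dangling sets. Our obstruction is also local, but it survives regularization. Dall'Amico et al. [DCT20] relate the regularized Laplacian of an unsigned graph to the Bethe Hessian of [SKZ14], and argue heuristically that it reaches the Kesten–Stigum threshold.

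The negative eigenvalues of the Bethe Hessian are counted in [MRW24, SZ25, DM26a], and a rank-one correction of it is studied in [HHMRS26]. Dong and McKenzie [DM26b] prove that its eigenvectors are informative down to that threshold. Lemma 4.5 below adapts ideas from these works, which concern a single graph. Our subject is the interaction of two separately normalized graphs.

### 1.3 Summary of our main contributions

1. We find the exact detection threshold of regularized SPONGE$_{sym}$ for every $k$ and every noise level, including the critical case. The obstruction extends to other monotone combinations of the two Laplacians.
2. Below the threshold, with the usual or any stronger regularization, we show that the rows of the embedding have asymptotically the same distribution in every cluster.
3. At large degree we compute the cost of using both subgraphs.
4. We find the threshold of the regularized Signed Laplacian, and thereby decide which of the two algorithms of [CSST20] detects first.

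## 2 Problem setup

### 2.1 Regularized SPONGE$_{sym}$

For $\gamma^\pm>0$, $\tau^+>0$ and $\tau^-\ge0$, let

$$L^\pm=I-(D^\pm+\gamma^\pm)^{-1/2}\Big(A^\pm+\frac{\gamma^\pm}{n}\mathbf 1\mathbf 1^\top\Big)(D^\pm+\gamma^\pm)^{-1/2},$$

$$P=L^++\tau^-,\qquad Q=L^-+\tau^+,\qquad T=Q^{-1/2}PQ^{-1/2}.$$

Being normalized Laplacians, $L^\pm$ have spectrum in $[0,2]$. Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $T$, with orthonormal eigenvectors $v_i$. The vectors $x_i=Q^{-1/2}v_i$ solve $Px_i=\lambda_iQx_i$. The algorithm clusters the rows of $G_k=(x_1,\dots,x_k)$.

### 2.2 The regularized Signed Laplacian

For $\gamma^\pm\ge0$ with $\gamma^0=\gamma^++\gamma^->0$, and $D^0=D^++D^-$, let

$$L_\gamma=I-(D^0+\gamma^0)^{-1/2}\Big(A+\frac{\gamma^+-\gamma^-}{n}\mathbf 1\mathbf 1^\top\Big)(D^0+\gamma^0)^{-1/2}.$$

The embedding $V_{k-1}$ consists of orthonormal eigenvectors for the $k-1$ smallest eigenvalues.

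### 2.3 Signed Stochastic Block Model (SSBM)

Fix $k\ge2$, $d>0$ and $\eta\in[0,1/2)$. The labels $\sigma_v\in[k]$ divide the $n$ vertices into $k$ equal clusters. Each pair is an edge independently with probability $d/n$. Edges are positive inside clusters and negative across them, and each sign is then flipped independently with probability $\eta$. Put

$$\mu=\frac{d(1-2\eta)}k,\qquad d_+=d\eta+\mu,\qquad d_-=d(1-\eta)-\mu .$$

The subgraph $G^\pm$ has mean degree $d_\pm$, and $0<\mu\le d_+\le d_-$ because $d_--d_+=(k-2)\mu$. The Kesten–Stigum condition is $\mu^2/d_\pm>1$ for $G^\pm$ alone, and $\mu^2/d_++\mu^2/d_->1$ for the signed graph.

We identify a *label function* $\phi:[k]\to\mathbb R$ with the vector $(\phi(\sigma_v))_v$. Let $\Phi$ be the set of label functions with mean zero and norm one. Define

$$\operatorname{ov}(x)=\max_{\phi\in\Phi}\frac{|\langle x,\phi\rangle|}{\|x\|},\qquad \operatorname{sep}(x_1,\dots,x_j)=\min_{\phi\in\Phi}\frac{\sum_i\langle x_i,\phi\rangle^2}{\max_i\|x_i\|^2}.$$

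An embedding is *informative* if $\operatorname{sep}\ge c$ whp for some constant $c>0$. Its $k$ cluster centroids are then separated in all $k-1$ directions. If instead $\operatorname{ov}\to0$ for every column, the centroids merge.

## 3 Summary of main results

### 3.1 Symmetric SPONGE

**Theorem 3.1 (Detection threshold).**

(a) *Suppose $\mu^2\le d_+$. Fix $\gamma_{\min}>0$ and integers $1\le K=o(n)$. Then $\sup\operatorname{ov}(x)\to0$ in probability. The supremum is over all $\tau^+>0$, $\tau^-\ge0$, $\gamma^\pm\ge\gamma_{\min}$, and all $x\neq0$ such that $Px=\lambda Qx$ with $\lambda\le\lambda_K$.*

(b) *Suppose $\mu^2>d_+$. Fix $\gamma^+\in(d_+-1,\mu^2-1)$, $\gamma^->0$ and $\tau^-\ge0$. Then $G_k$ is informative for every sufficiently large constant $\tau^+$.*

We make three comments.

1. In part (a) the parameters may depend on $n$, on the graph, and even on the labels. Computing $o(n)$ eigenvectors in place of $k$ does not produce a correlated one.
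2. For $k=2$ the threshold is $d(1-2\eta)^2=2$. The information-theoretic threshold is $d(1-2\eta)^2=1$ [LMX15, SKLZ15].
3. The theorem locates the threshold. Above it, the negative edges may still affect the accuracy.

**Corollary 3.2 (Other combinations).** *Suppose $\mu^2\le d_+$. Fix $\gamma^\pm>0$ and continuous, strictly increasing functions $f_\pm$ on $[0,2]$. Then $\operatorname{ov}(x)\to0$ in probability, uniformly over the eigenvectors $x$ belonging to the $K=o(n)$ smallest eigenvalues of $f_+(L^+)-f_-(L^-)$.*

This covers the signed power mean Laplacians of [MTH19] for every exponent $p\ne0$, when they are formed from $L^++\varepsilon$ and $2-L^-+\varepsilon$ with $\varepsilon>0$.

Equal centroids leave open the possibility that the clusters differ in some other way. The next result excludes this for the customary choice $\gamma^\pm=d_\pm$ [QR13] and for all larger values.

**Theorem 3.3 (The rows are independent of the labels).** *Suppose $d_+>1$ and $\mu^2\le d_+$. Fix $\tau^\pm$ and $\gamma^\pm>d_\pm-1$. The empirical distributions of the rows of $G_k$ over any two clusters are at bounded-Lipschitz distance tending to zero in probability.*

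We next quantify the effect of the parameters.

**Theorem 3.4 (The cost of using both subgraphs).** *Fix $k$, $\tau^\pm$, $s>0$ and $g\ge0$. Let $d$ be large, with $\eta$ determined by $\mu^2/d_+=s^2$. Suppose that $\gamma^\pm/d_\pm\to g$ and $\gamma^\pm/\sqrt d\to\infty$ as $d\to\infty$. Put*

$$\omega=\frac{1+\tau^-}{1+\tau^+},\qquad \kappa=\frac{1+g}{2\sqrt g},\qquad s_*=\kappa+\sqrt{\kappa^2-\frac{1+\omega^2}{(1+\omega)^2}},$$

*with $\kappa=s_*=\infty$ when $g=0$.*

(a) *If $s<s_*$, then for every $\varepsilon>0$ and all large $d$, whp every column of $G_k$ has $\operatorname{ov}\le\varepsilon$.*

(b) *If $s>s_*$ and $\gamma^\pm\ge d_\pm$, there is $c>0$ such that, for all large $d$, whp $\operatorname{sep}(G_k)\ge c$.*

The formula has the following consequences.

1. The best regularization is $g=1$, for which
$$s_*=1+\frac{\sqrt{2\omega}}{1+\omega}.$$
This exceeds $1$ for every $\omega$, and approaches $1$ only as one subgraph is discarded.
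2. Equal weights $\tau^+=\tau^-$ are the worst choice. At $g=1$ they require $s^2>(3+2\sqrt2)/2$. This is about $5.83$ times the Kesten–Stigum value $s^2=1/2$ of the signed graph.
3. The choice $\gamma^\pm=[d(1-\eta)]^{6/7}$ of [CSST20] has $g=0$. With fixed $\tau^\pm$, it requires a signal-to-noise ratio that diverges with $d$.

### 3.2 Symmetric Signed Laplacian

**Theorem 3.5 (Detection threshold of $L_\gamma$).**

(a) *If $4\mu^2\le d$, then $\operatorname{ov}(x)\to0$ in probability, uniformly over $\gamma^\pm\ge0$ with $\gamma^0\ge\gamma_{\min}>0$ and over the eigenvectors $x$ belonging to the $K=o(n)$ smallest eigenvalues of $L_\gamma$.*

(b) *If $4\mu^2>d$, then $V_{k-1}$ is informative for fixed $\gamma^+=\gamma^-$ with $\gamma^0\in(d-1,4\mu^2-1)$.*

Let $q=\eta+(1-2\eta)/k$ be the fraction of positive edges. The critical mean degrees, in units of $k^2/(1-2\eta)^2$, are as follows.

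| SPONGE$_{sym}$ | Signed Laplacian | Kesten–Stigum |
|:-:|:-:|:-:|
| $q$ | $1/4$ | $q(1-q)$ |

Thus SPONGE$_{sym}$ detects strictly earlier than the Signed Laplacian exactly when $q<1/4$, which requires $k\ge5$.

## 4 Analysis of SPONGE$_{sym}$

Sections 4.1–4.3 develop the tools, and Section 4.4 proves failure below the threshold. Section 4.5 proves success above it. Sections 4.6 and 4.7 prove Theorems 3.3 and 3.4.

We treat three graphs, indexed by $\bullet\in\{+,-,0\}$, in parallel:

$$B^+=A^+,\quad B^-=-A^-,\quad B^0=A,\qquad d_0=d,\quad \mu_\pm=\mu,\quad\mu_0=2\mu .$$

Dropping the index when it is clear, we set

$$N=(D+\gamma)^{-1/2}B(D+\gamma)^{-1/2},\qquad w=(D+\gamma)^{-1/2}\mathbf 1,\qquad t=(1+\gamma)^{-1/2}.$$

Then

$$L^\pm=I\mp N^\pm-\gamma^\pm\, w^\pm\otimes w^\pm,\qquad L_\gamma=I-N^0-(\gamma^+-\gamma^-)\,w^0\otimes w^0. \tag{1}$$

### 4.1 The limiting tree

Let $(\mathbb T,o)$ be the signed Galton–Watson tree in which each vertex has independent Poisson$(d_+)$ and Poisson$(d_-)$ numbers of children along positive and negative edges. Given $\mathbb T$, label the root uniformly. Propagate the labels along an edge of sign $\pm$ by the transition matrix

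$$\theta_\pm I+\frac{1-\theta_\pm}{k}\mathbf 1\mathbf 1^\top,\qquad \theta_\pm=\pm\mu/d_\pm .$$

These matrices are symmetric, so the law of the labels on a given tree does not depend on the root. The labelled SSBM converges locally to this labelled tree (A.1).

To prove convergence in probability, it suffices to prove almost sure convergence along a subsequence of any given subsequence. We may therefore work with a deterministic sequence of graphs for which the convergences in (A.1) and (A.2) hold. For the same reason, we may assume that any countable family of whp events holds eventually.

Let $\mathcal H$ be the $L^2$ space of the rooted labelled tree. For $F\in\mathcal H$, write $F(v)$ for its value when the root is moved to $v$. Label functions are viewed as functions of $\sigma_o$, and $w$ as a function of the root degree. Let $\mathcal H_0$ be the subspace of functions of the unlabelled signed tree, and $\mathcal H_1=\mathcal H_0^\perp$. Then $w\in\mathcal H_0$ and $\Phi\subset\mathcal H_1$.

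Define $(\mathcal NF)(o)=\sum_vN_{ov}F(v)$. Across an edge we have $2|N_{ov}ab|\le a^2/(D_o+\gamma)+b^2/(D_v+\gamma)$, so mass transport shows that $\mathcal N$ is a self-adjoint contraction. Likewise $\|N\|\le1$ on finite graphs. The operator $\mathcal N$ preserves $\mathcal H_0$, hence also $\mathcal H_1$, and $w\otimes w$ vanishes on $\mathcal H_1$.

A function of rooted labelled graphs is *local* if it depends only on the ball of some radius $R\ge2$ about the root. It is *simple* if, in addition, it vanishes outside finitely many such balls, all of them trees. Simple functions are dense in $\mathcal H$. The projection $F\mapsto F-\mathbb E[F\mid\mathbb T]$ preserves them, so those lying in $\mathcal H_1$ are dense in $\mathcal H_1$.

Evaluating a local function $S$ at every vertex gives a vector $S_n\in\mathbb R^n$. We write $f_n\to F$ if, for each $\varepsilon>0$, some bounded local $S$ satisfies $\|F-S\|<\varepsilon$ and $\limsup\|f_n-S_n\|<\varepsilon$. This convergence respects linear combinations and inner products. By a diagonal argument, every $F\in\mathcal H$ is such a limit.

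**Lemma 4.1 (Transfer).** *Fix the parameters. Let $M$ be built from the matrices $N$ and $w\otimes w$ by linear combinations, products, and continuous functions of symmetric matrices. Let $\mathcal M$ be the corresponding operator on $\mathcal H$. If $f_n\to F$, then $Mf_n\to\mathcal MF$. If $M$ is symmetric, the spectral measure of $f_n$ converges weakly to that of $F$.*

*Proof.* If $S$ is simple, then $\mathcal NS$ is bounded and local, and $NS_n=(\mathcal NS)_n$. Density and $\|N\|\le1$ give the claim for $N$. The claim for $w\otimes w$ holds because $w$ is bounded and local. Polynomial approximation gives the rest. ∎

### 4.2 The signal stays below the edge

The first lemma is a quantitative form of the known positivity of the Bethe Hessian on trees.

**Lemma 4.2.** *On $\ell^2$ of any locally finite signed tree,*

$$\|N\|\le t,\qquad\sum_{j\ge0}t^{-2j}(N^{2j})_{oo}\le1+D_o/\gamma.$$

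*Proof.* Work in the component of $o$ in the graph of $B$, and let $v'$ be the parent of $v$. Since $t^{-2}=1+\gamma$, every finitely supported $y$ satisfies

$$y^\top(D+\gamma\mp t^{-1}B)y=\gamma y_o^2+\sum_{v\ne o}\big(y_{v'}\mp t^{-1}B_{v'v}y_v\big)^2 .$$

Hence $I\mp N/t\succeq c\,e_oe_o^\top$ with $c=\gamma/(D_o+\gamma)$. As $o$ is arbitrary, $\|N\|\le t$.

For $0<z<1$, the vector $y=(I-zN/t)^{-1}e_o$ satisfies $y_o=y^\top(I-zN/t)y\ge zc\,y_o^2$, so $y_o\le1/(zc)$. Expand $y_o$ in powers of $z$. The odd terms vanish on a tree, and letting $z\uparrow1$ finishes the proof. ∎

Consequently the numbers $\alpha_j=t^{-2j}\,\mathbb E(N^{2j})_{oo}$ are nonincreasing and summable, so

$$j\alpha_j\to0. \tag{2}$$

Let $|v|$ be the depth of $v$, and put $\vartheta=\mu_\bullet/d_\bullet\in(0,1]$. The sign of $(N^j)_{ov}$ is the product of the entries of $B$ along the path from $o$ to $v$. For $\phi\in\Phi$ it follows that

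$$\langle\phi,\mathcal N^j\phi\rangle=\mathbb E\sum_v|(N^j)_{ov}|\,\vartheta^{|v|}. \tag{3}$$

For $\bullet=0$ we have also averaged over the signs, using $(d_+\theta_+-d_-\theta_-)/d=2\mu/d$. In particular, all $\phi\in\Phi$ have the same spectral measure.

**Lemma 4.3.** *Let $F\in\mathcal H_1$ if $\bullet=\pm$, and $F\in\Phi$ if $\bullet=0$. The spectral measure of $F$ under $\mathcal N$ is carried by the open interval $(-\bar t,\bar t)$, where $\bar t=t\max\{1,\mu_\bullet/\sqrt{d_\bullet}\}$.*

*Proof.* Let $\bullet=\pm$. By density we may assume that $F$ is simple, of radius $R$. Given $\mathbb T$, each $F(v)$ has mean zero.

Suppose that $v$ is joined to $o$ by a path of length $\ell>2R$ whose edges all have sign $\bullet$. Let $a$ and $b$ be the vertices of this path at distance $R$ from $o$ and from $v$. By the Markov property,

$$\mathbb E[F(o)F(v)\mid\mathbb T]=\mathbb E[f(\sigma_a)f'(\sigma_b)\mid\mathbb T],$$

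where $f(\sigma_a)=\mathbb E[F(o)\mid\mathbb T,\sigma_a]$ and $f'(\sigma_b)=\mathbb E[F(v)\mid\mathbb T,\sigma_b]$. Both functions have mean zero, so the absolute value is at most $\|F\|_\infty^2\vartheta^{\ell-2R}$. This bound is trivial for $\ell\le2R$. Therefore

$$|\langle F,\mathcal N^jF\rangle|\le C_F\,\mathbb E\sum_{v}|(N^j)_{ov}|\,\vartheta^{|v|}.$$

For $\bullet=0$ the same inequality follows from (3).

We now apply Cauchy–Schwarz, in the spirit of [CHH88]. The component of $o$ has on average $d_\bullet^{\,\ell}$ vertices at depth $\ell$, so by (2),

$$|\langle F,\mathcal N^jF\rangle|\le C_F\,t^j\sqrt{\alpha_j}\,\Big(\sum_{\ell\le j}(d_\bullet\vartheta^2)^\ell\Big)^{1/2}\le C_F\,\bar t^{\,j}\sqrt{(j+1)\alpha_j}=o(\bar t^{\,j}).$$

Taking $j$ even excludes any mass outside $(-\bar t,\bar t)$. ∎

Since $d_+\le d_-$, we obtain

$$\mu^2\le d_+\quad\Longrightarrow\quad\langle F,\mathcal N^\pm F\rangle<t_\pm\|F\|^2\quad\text{for all }0\ne F\in\mathcal H_1. \tag{4}$$

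### 4.3 Common eigenvectors at the edge

Put $t_{\bullet,m}=t_\bullet\sqrt{m/(m+\gamma^\bullet)}$. This is the top eigenvalue of $N$ on a star with $m$ leaves.

**Lemma 4.4 (Alternating stars).** *For each $m\ge2$ there is $c_m>0$ with the following property. For large $n$ there is a subspace $U_m\subset\mathbb R^n$ of dimension at least $c_mn$ such that, for all $x\in U_m$, all $\gamma^\pm>0$ and both signs,*

$$\langle x,w^\pm\rangle=0,\qquad\|N^\pm x-t_{\pm,m}x\|\le m^{-1/2}\,t_{\pm,m}\|x\|.$$

*Proof.* Call a vertex a *centre* if its ball of radius $4m+2$ is the complete $m$-ary tree in which the edges from depth $j$ to depth $j+1$ are positive for even $j$ and negative for odd $j$. This ball has positive probability in $\mathbb T$, so a positive fraction of the vertices are centres. The ball has bounded size, so we can greedily choose a linear number of centres at mutual distance greater than $4m+2$.

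Around a chosen centre, let $y_j$ be the vector supported at depth $j$ whose entries are $m^{-j/2}$ times the product of the signs on the path to the centre. These vectors are orthogonal and have equal norms. Each non-root interior vertex has degree $1$ in the sign of its parent edge and degree $m$ in the other sign. For $0\le j\le2m$, with $\bullet=+$ for even $j$ and $\bullet=-$ for odd $j$, this gives

$$N^\bullet y_j=t_{\bullet,m}\,y_{j+1},\qquad N^\bullet y_{j+1}=t_{\bullet,m}\,y_j .$$

Also $N^-y_0=0$. Hence $y=y_0+\dots+y_{2m}$ satisfies

$$(N^+-t_{+,m})y=t_{+,m}(y_{2m+1}-y_{2m}),\qquad (N^--t_{-,m})y=-t_{-,m}\,y_0 .$$

The relative errors are at most $\sqrt{2/(2m+1)}\le m^{-1/2}$. Vectors and errors belonging to different centres have disjoint supports.

Group the chosen centres into disjoint pairs, and let $U_m$ be spanned by the differences of the two vectors $y$ in each pair. These differences are orthogonal to every function of the degrees. ∎

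Write $\tilde t_\pm=(1-m^{-1/2})t_{\pm,m}$. Apply the Courant–Fischer theorem to $\langle x,Px\rangle/\langle x,Qx\rangle$ on $U_m$, using (1). For $K=o(n)$, each $m$ and large $n$, we get

$$\lambda_K\le\frac{1+\tau^--\tilde t_+}{1+\tau^++\tilde t_-}\qquad\text{simultaneously for all parameters.} \tag{5}$$

### 4.4 Failure below the threshold

**Proof of Theorem 3.1(a).** Let the parameters depend arbitrarily on $n$. Let $x$ be a unit vector with $Px=\lambda Qx$ and $\lambda\le\lambda_K$. We prove the stronger statement

$$\langle x,f_n\rangle\to0\qquad\text{whenever } f_n\to F\in\mathcal H_1. \tag{6}$$

It is enough to prove this along a subsequence of any given subsequence.

*Step 1: eliminating $\tau^\pm$.* Put $\rho=1+\tau^--\lambda(1+\tau^+)$. By (1) and (5),

$$\langle x,(\rho-N^+-\lambda N^-)f\rangle=0\ \text{ for all }f\perp w^+,w^-,\qquad \rho\ge\tilde t_++\lambda\tilde t_- . \tag{7}$$

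*Step 2: compactness.* Let $u_\pm=t_\pm^2$ and $M^\pm=N^\pm/u_\pm$. The nonzero entries of $M^\pm$ are

$$\pm\big[(1+u_\pm(D^\pm_v-1))(1+u_\pm(D^\pm_{v'}-1))\big]^{-1/2},$$

so they have absolute value at most one. Define

$$(a_+,a_-,r)=\frac{(u_+,\ \lambda u_-,\ \rho)}{u_++\lambda u_-}.$$

Then (7) says that $x$ is orthogonal to $(r-a_+M^+-a_-M^-)f$, and that

$$r\ge(1-m^{-1/2})\sum_\pm a_\pm\sqrt{\frac m{1+u_\pm(m-1)}} .$$

Pass to a subsequence along which $a_\pm\to\bar a_\pm$, $u_\pm\to\bar u_\pm\in[0,1)$ and $r\to\bar r\in[0,\infty]$. Note that $\bar a_++\bar a_-=1$. If $\bar r<\infty$, letting $m\to\infty$ shows that $\bar u_\pm>0$ whenever $\bar a_\pm>0$, and that

$$\bar r\ge\sum_{\bar a_\pm>0}\bar a_\pm/\sqrt{\bar u_\pm}. \tag{8}$$

*Step 3: test vectors.* Let $F\in\mathcal H_1$ be simple, of radius $R$. At each vertex, subtract from $F_n$ its average over all vertices with the same unlabelled signed $R$-ball. The resulting vector $f_n$ is exactly orthogonal to $w^\pm$.

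Only finitely many ball types are involved. Each has positive limiting density, and the subtracted averages tend to zero. Thus $\|f_n-F_n\|_\infty\to0$, and $f_n$ is supported on vertices whose $2$-balls have bounded size. It follows that $\|M^\pm f_n\|=O(1)$. If $\bar u_\pm>0$, it also follows that $M^\pm f_n\to\mathcal N^\pm F/\bar u_\pm$, where $\mathcal N^\pm$ is formed with $\gamma^\pm=1/\bar u_\pm-1>0$.

*Step 4: conclusion.* If $\bar r=\infty$, then $|\langle x,f_n\rangle|=O(1/r)\to0$, and (6) follows by density.

Otherwise $(r-a_+M^+-a_-M^-)f_n\to\mathcal KF$, where

$$\mathcal K=\bar r-\sum_{\bar a_\pm>0}\frac{\bar a_\pm}{\bar u_\pm}\,\mathcal N^\pm .$$

By (4) and (8), $\langle F,\mathcal KF\rangle>0$ for every nonzero $F\in\mathcal H_1$. So $\mathcal K$ is bounded, self-adjoint and injective on $\mathcal H_1$, and has dense range there. The functions $\mathcal KF$ with $F\in\mathcal H_1$ simple are therefore dense in $\mathcal H_1$. Each is a limit of vectors orthogonal to $x$, which proves (6). ∎

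**Proof of Corollary 3.2.** Let $M=f_+(L^+)-f_-(L^-)$ and $e=f_+(1-t_+)-f_-(1+t_-)$. For unit $x\in U_m$, Lemma 4.4 gives $\|L^\pm x-(1\mp t_\pm)x\|=O(m^{-1/2})$. Approximating $f_\pm$ by polynomials and letting $m\to\infty$, we find that the $K$ smallest eigenvalues of $M$ are at most $e+o(1)$.

On $\mathcal H_1$ the limit operator is $\mathcal M=f_+(1-\mathcal N^+)-f_-(1+\mathcal N^-)$. Lemma 4.3 gives $\langle F,\mathcal MF\rangle>e\|F\|^2$ for all $0\ne F\in\mathcal H_1$. So the spectral measure of $\phi\in\Phi$ puts no mass on $(-\infty,e]$. By Lemma 4.1, the mass of $(-\infty,e+o(1)]$ in the finite graph tends to zero. ∎

### 4.5 Eigenvalues above the edge

Up to its diagonal, $\mathbb EB$ has rank at most $k$ and acts on label functions. Its eigenvalue is $\mu_\bullet$ on $\Phi$. On constants it is $d_+$, $-d_-$ or $d_+-d_-$, for $\bullet=+,-,0$ respectively. Let $\phi_1,\dots,\phi_k$ be an orthonormal eigenbasis, with eigenvalues $\nu_i$. Below, $w\phi$ denotes the entrywise product.

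**Lemma 4.5.** *Suppose $d_\bullet>1$, and fix $\gamma>d_\bullet-1$. Put $c_i=t\gamma\max\{\nu_it-1,0\}$.*

(a) *The matrix $E=t-N+\sum_ic_i\,(w\phi_i)\otimes(w\phi_i)$ satisfies $E\succeq-o(1)$.*

(b) *If $\mu_\bullet t>1$, the spectral measure of $\phi\in\Phi$ under $\mathcal N$ gives positive mass to $(t,1]$.*

The counting step below follows [MRW24, SZ25]. Test vectors made of martingale increments also appear in [DM26a].

*Proof.* The matrix $E$ is norm-continuous in $\gamma$, uniformly in $n$. In proving (a) we may therefore assume that no $\nu_i$ equals $1/t$. Let $\mathcal I=\{i:\nu_it>1\}$.

*Step 1: counting.* The matrix $H(z)=z^2-1+D-zB$ is positive definite for large $z$, and $H(1/t)$ is congruent to $t-N$. Each negative eigenvalue of $H(1/t)$ must cross zero at some $z>1/t$. The order of a zero of $\det H(z)$ is at least the nullity of $H(z)$. By (A.3), (A.2) and $1/t>\sqrt{d_\bullet}$, the matrix $t-N$ has at most $|\mathcal I|$ negative eigenvalues for large $n$.

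*Step 2: test functions.* Fix $i\in\mathcal I$, and write $\phi=\phi_i$ and $\nu=\nu_i$. On the tree, let $Z_\ell$ be the sum over $|v|=\ell$ of $\phi(\sigma_v)$ times the product of the entries of $B$ along the path to $v$. Put $\Delta_0=\phi$ and $\Delta_\ell=Z_\ell-\nu Z_{\ell-1}$.

For $\ell\ge1$, condition on the labelled tree up to depth $\ell-1$. Then $\Delta_\ell$ has mean zero. Its variance is at most $d_\bullet\|\phi\|_\infty^2$ times the number of depth-$(\ell-1)$ vertices in the component of $o$. Hence $\|(1+D)\Delta_\ell\|=O(d_\bullet^{\ell/2})$.

Moving the root to its neighbours gives

$$BZ_0=Z_1,\qquad BZ_1=Z_2+DZ_0,\qquad BZ_\ell=Z_{\ell+1}+(D-1)Z_{\ell-1}\quad(\ell\ge2).$$

Let $H=t^2(D+\gamma)-tB=1-tB+t^2(D-1)$. For $j\ge2$ these relations yield

$$H\sum_{\ell<j}t^\ell Z_\ell=(1-t^2)\phi-t^jZ_j+t^{j+1}(D-1)Z_{j-1},$$

$$HZ_j=(1-\nu t)\big(Z_j-t(D-1)Z_{j-1}\big)-t\Delta_{j+1}+t^2(D-1)\Delta_j .$$

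So the function $Y_j=\sum_{\ell\le j}t^\ell\Delta_\ell=(1-\nu t)\sum_{\ell<j}t^\ell Z_\ell+t^jZ_j$ satisfies

$$HY_j=(1-t^2)(1-\nu t)\phi+t^{j+1}\big(t(D-1)\Delta_j-\Delta_{j+1}\big).$$

Since $t\sqrt{d_\bullet}<1$, the last term tends to zero in $\mathcal H$, and $(D+\gamma)^{1/2}Y_j$ converges to some $X_i\in\mathcal H$. Using $1-t^2=t^2\gamma$, and the fact that $\Delta_\ell$ is orthogonal to label functions for $\ell\ge1$, we obtain

$$(t-\mathcal N)X_i=-c_i\,w\phi_i,\qquad\langle X_i,w\phi_{i'}\rangle=\delta_{ii'}. \tag{9}$$

*Step 3: proof of (a).* Take vectors $\xi_i\to X_i$. By (9) and Lemma 4.1, $\|E\xi_i\|\to0$. Suppose that unit vectors $z$ satisfy $\langle z,Ez\rangle\le-\varepsilon$ along a subsequence. For $y=b_0z+\sum_{i\in\mathcal I}b_i\xi_i$,

$$\langle y,(t-N)y\rangle\le-\varepsilon b_0^2-\sum_{i\in\mathcal I}c_i\big(b_i+b_0\langle w\phi_i,z\rangle\big)^2+o(|b|^2).$$

The numbers $\langle w\phi_i,z\rangle$ are bounded. For large $n$, the right side is therefore negative definite in $|\mathcal I|+1$ variables. This contradicts Step 1.

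*Step 4: proof of (b).* Take $\phi_i=\phi\in\Phi$. By (9), $\langle X_i,(t-\mathcal N)X_i\rangle=-c_i<0$. So the spectral measure of $X_i$ charges $(t,1]$, and so does that of $w\phi=c_i^{-1}(\mathcal N-t)X_i$.

The moments of $w\phi$ are given by (3) with an extra factor $w_ow_v\le1/\gamma$. Hence $\langle w\phi,e^{z\mathcal N}w\phi\rangle\le\gamma^{-1}\langle\phi,e^{z\mathcal N}\phi\rangle$ for all $z>0$. Letting $z\to\infty$ proves (b). ∎

**Proof of Theorem 3.1(b).** Since $\mu\le d_+<\mu^2$, we have $d_+>1$. Both parts of Lemma 4.5 therefore apply with $\bullet=+$. Let

$$W=\{w^+\phi_1,\dots,w^+\phi_k\}^\perp,$$

a subspace of codimension $k$ that is orthogonal to $w^+$. On $W$, the form of $I-L^+$ is at most $t_++o(1)$. So at most $k$ eigenvalues of $I-L^+$ exceed $t_++o(1)$.

By Lemma 4.5(b), there are $\delta,c>0$ and a continuous function $0\le\chi\le1$, vanishing below $t_++2\delta$, with $\langle\phi,\chi(\mathcal N^+)\phi\rangle=3c$ for all $\phi\in\Phi$.

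Let $S=1+\tau^--\tau^+T$. Since $0\preceq L^-\preceq2$, we have $\|S-(I-L^+)\|=O(1/\tau^+)$, uniformly in $n$. For large $\tau^+$ this norm is at most $\delta$, and polynomial approximation gives $\|\chi(S)-\chi(I-L^+)\|\le c$. For large $n$, the range of $\chi(S)$ then lies in the span of $v_1,\dots,v_k$. By Lemma 4.1,

$$\sum_{i\le k}\langle v_i,\phi\rangle^2\ge\langle\phi,\chi(S)\phi\rangle\ge2c-o(1),$$

uniformly on the finite-dimensional sphere $\Phi$. Finally, $\|\sqrt{\tau^+}x_i-v_i\|=O(1/\tau^+)$. So $\operatorname{sep}(G_k)\ge c$ for large $\tau^+$ and large $n$. ∎

### 4.6 Distribution of the rows

The spectral subspaces of $N^+$ and $N^-$ near their edges have small dimension and are nearly independent. The next lemma shows that a bounded function of a vector in one can correlate with a bounded function of a vector in the other only through the cluster means.

Let $\Pi$ denote averaging over clusters. Let $\mathcal E^\pm_\delta$ be the spectral subspace of $N^\pm$ for the interval $[t_\pm-\delta,1]$. Functions of vectors are taken entrywise.

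**Lemma 4.6.** *Fix $\gamma^\pm>0$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, whp, all $y^\pm\in\mathcal E^\pm_\delta$ with $\|y^\pm\|\le1/\varepsilon$ satisfy*

$$\big|\langle\tanh y^+,\tanh y^-\rangle-\langle\Pi\tanh y^+,\Pi\tanh y^-\rangle\big|\le5\varepsilon .$$

*Proof.* For $\delta<t$, local convergence gives

$$\frac{\dim\mathcal E_\delta}n\le\frac{\operatorname{tr}N^{2j}}{n(t-\delta)^{2j}}\longrightarrow\Big(\frac t{t-\delta}\Big)^{2j}\alpha_j .$$

Given $\delta'>0$, we can choose $j$ large and then $\delta$ small so that both dimensions are at most $\delta'n$ whp. It remains to show that, for suitable $\delta'$, it is unlikely that these dimension bounds hold while the conclusion fails.

We may assume that $G^+$ and $G^-$ are independent. To see this, suppose that a pair has sign $\pm$ with probability $p^\pm$ in the SSBM. Draw the two edges independently, with odds $p^\pm/(1-d/n)$. Conditioning on no pair receiving both edges gives back the SSBM, and this event has probability bounded away from zero.

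In the independent model, we may apply a uniform cluster-preserving permutation to $G^-$ without changing the law. Condition on the graphs before permuting. Take $\varepsilon$-nets of the balls of radius $1/\varepsilon$ in the two subspaces. They contain at most $(3/\varepsilon^2)^{2\delta'n}$ pairs.

By (A.4), each pair violates the inequality, with $\varepsilon$ in place of $5\varepsilon$, with probability at most $2e^{-\varepsilon^2n/32}$. For small $\delta'$ a union bound applies. Passing from the nets to the balls costs at most $4\varepsilon$. ∎

**Proof of Theorem 3.3.** Let $x$ be a column of $G_k$, with eigenvalue $\lambda$. Both $\|x\|$ and $\lambda$ are bounded. Pass to a subsequence along which $\lambda\to\bar\lambda$ and $\langle x,S_n\rangle$ converges for every simple $S$. There is then $X\in\mathcal H$ with $\langle x,f_n\rangle\to\langle X,F\rangle$ whenever $f_n\to F$. By (6), $X\in\mathcal H_0$.

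Write $x=\xi+z$ with $\xi\to X$. Then $\langle z,f_n\rangle\to0$ for every convergent sequence $f_n$. We claim that $\frac1n\sum_v|z_v|\to0$.

Testing $(P-\lambda Q)x=0$ against convergent sequences shows that $X$ solves the limiting equation. Hence $\|(P-\lambda Q)\xi\|\to0$, and so $\|(P-\lambda Q)z\|\to0$. All the rank-one terms in $L^\pm$, and in the matrices $E_\pm$ of Lemma 4.5, send $z$ to $o(1)$. With $\bar\rho=1+\tau^--\bar\lambda(1+\tau^+)$, it follows that

$$\langle z,E_+z\rangle+\bar\lambda\langle z,E_-z\rangle=(t_++\bar\lambda t_--\bar\rho)\|z\|^2+o(1).$$

By (7), the coefficient on the right is nonpositive. Recall that $E_\pm\succeq-o(1)$.

If $\bar\lambda=0$, then $\bar\rho\ge1>t_+$, which forces $\|z\|\to0$. If $\bar\lambda>0$, both quadratic forms tend to zero, and so $\|E_\pm z\|\to0$ because $E_\pm$ are bounded. In either case $\|N^\pm z-t_\pm z\|\to0$ for both signs.

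Thus, for every $\delta$, the vector $z$ is within $o(1)$ of both $\mathcal E^+_\delta$ and $\mathcal E^-_\delta$. Lemma 4.6 gives

$$\|\tanh z-\Pi\tanh z\|^2=\|\tanh z\|^2-\|\Pi\tanh z\|^2\to0 .$$

Since $\|z\|$ is bounded, along a further subsequence the entries of $z$ on each cluster converge in mean to a constant. These constants vanish because $\langle z,\phi\rangle\to0$ for all label functions $\phi$. This proves the claim.

Apply the argument to all $k$ columns, obtaining $X^{(1)},\dots,X^{(k)}\in\mathcal H_0$. The joint empirical law of a row and its label converges to the law of $\big((X^{(1)},\dots,X^{(k)}),\sigma_o\big)$. This is a product law, because $\sigma_o$ is independent of $\mathbb T$. Every subsequence has a further subsequence with this property, which proves the theorem. ∎

### 4.7 The threshold at large degree

**Proof of Theorem 3.4.** Limits are taken first in $n$ and then in $d$. We have $d_\pm=d/2+O(\sqrt d)$ and $\theta_\pm\sim\pm s\sqrt{2/d}$. Put

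$$\beta=(1+g)\sqrt{d/2},\qquad \Xi=\beta(1+\tau^+)(\omega-T),\qquad e=2\kappa(1+\omega).$$

The vectors $v_1,\dots,v_k$ are the top $k$ eigenvectors of $\Xi$.

*Step 1: the edge.* Let $\lambda_*=(1+\tau^--t_+)/(1+\tau^++t_-)$. Since $\beta t_\pm\to2\kappa$,

$$\beta(1+\tau^+)(\omega-\lambda_*)=\frac{\beta(t_++\omega t_-)}{1+t_-/(1+\tau^+)}\longrightarrow e .$$

By (5), the top $k$ eigenvalues of $\Xi$ are at least $e-o(1)$. When $g=0$ they tend to infinity.

Now suppose $\gamma^\pm\ge d_\pm$, and let $x$ be a unit vector in the subspace $W$ of Section 4.5. Lemma 4.5(a) gives $\langle x,Px\rangle\ge1+\tau^--t_+-o_n(1)$ and

$$\langle x,Qx\rangle\le1+\tau^++t_-+\sum_ic_i^-\,\|(w^--w^+)\phi_i\|^2+o_n(1).$$

Here $c_i^-\le\mu=O(\sqrt d)$. On the tree, the variables $\sqrt d\,w^\pm$ are bounded and converge in probability to the same constant, so $\|w^--w^+\|^2=o(1/d)$. By Courant–Fischer, $\lambda_{k+1}\ge\lambda_*-o(d^{-1/2})$. Hence at most $k$ eigenvalues of $\Xi$ exceed $e+o(1)$.

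*Step 2: the spectral measure of the labels.* On $\mathcal H_1$, the limit of $\Xi$ is $\mathcal Q^{-1/2}\mathcal R\mathcal Q^{-1/2}$, where

$$\mathcal R=\beta(\mathcal N^++\omega\mathcal N^-),\qquad\mathcal Q=1+\mathcal N^-/(1+\tau^+).$$

By Lemma 4.3 and $\gamma^\pm/\sqrt d\to\infty$, the operators $\mathcal N^\pm$ have norm $o(d^{-1/4})$ on $\mathcal H_1$. So this limit differs from $\mathcal R$ by $o(1)$ in norm.

For $\phi\in\Phi$, the moment $\langle\phi,\mathcal R^j\phi\rangle$ is an expected sum over walks of length $j$ from $o$. A walk is weighted by its matrix entries and by the product of the $\theta_\pm$ along the path from $o$ to its endpoint.

Outside an event of probability $O(d^je^{-cd^{1/3}})$, every vertex up to depth $j$ has $d/2+O(d^{2/3})$ children of each sign. That event contributes $o(1)$ by Cauchy–Schwarz, since the sum over walks is at most $(\beta(1+\omega))^j$ times the square root of the size of the $j$-ball. On its complement, the matrix entries are $(1+o(1))\sqrt{2/d}$ on positive edges and $-(1+o(1))\,\omega\sqrt{2/d}$ on negative edges.

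A walk is specified by its sequence of depths and by a choice of child at each outward step. Sum over these choices. An outward step that is later retraced contributes $b^2+o(1)$, and one that is not contributes $h+o(1)$, where

$$b^2=1+\omega^2,\qquad h=(1+\omega)s.$$

Let $p_{j,\ell}$ count the nonnegative $\pm1$ paths of length $j$ from $0$ to $\ell$. Then

$$\langle\phi,\mathcal R^j\phi\rangle\longrightarrow\sum_\ell p_{j,\ell}\,b^{j-\ell}h^\ell .$$

Each such path splits into $\ell+1$ Dyck paths separated by $\ell$ outward steps. So these are the moments of the measure $\varrho$ with Stieltjes transform

$$\frac{\zeta}{1-h\zeta},\qquad\zeta(z)=\frac{z-\sqrt{z^2-4b^2}}{2b^2}.$$

This is the familiar rank-one perturbation of the semicircle law; compare [BN11]. It is carried by $[-2b,2b]$, except for an atom of mass $1-b^2/h^2$ at $h+b^2/h$ when $h>b$. It has compact support, so the spectral measure of $\phi$ under $\Xi$ converges weakly to $\varrho$.

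*Step 3: conclusion.* We have $2b<e$. For $g>0$, the larger root of $h+b^2/h=e$ is $h=(1+\omega)s_*$.

If $s<s_*$, the support of $\varrho$ lies strictly below $e$, and Step 1 gives $\sum_{i\le k}\langle v_i,\phi\rangle^2\to0$. If $s>s_*$ and $\gamma^\pm\ge d_\pm$, the atom lies strictly above $e$, and Step 1 gives $\sum_{i\le k}\langle v_i,\phi\rangle^2\ge1-b^2/h^2-o(1)$.

Finally, $\langle x_i,\phi\rangle=\langle v_i,Q^{-1/2}\phi\rangle=(1+\tau^+)^{-1/2}\langle v_i,\phi\rangle+o(1)$, and $(2+\tau^+)^{-1}\le\|x_i\|^2\le(\tau^+)^{-1}$. Both parts follow. ∎

**Remark 4.7.** The atom separates from $[-2b,2b]$ as soon as $s>\sqrt{1+\omega^2}/(1+\omega)$. At $\omega=1$ this is the Kesten–Stigum condition of the signed graph. So the pencil does combine the two signals, but for $s<s_*$ the resulting directions do not reach the bottom of its spectrum.

## 5 Analysis of the regularized Signed Laplacian

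**Proof of Theorem 3.5.** (a) For each $m$, a linear number of components of the graph are stars with $m$ positive edges. Each carries an eigenvector of $N^0$ with eigenvalue $t_{0,m}$, and differences of two such eigenvectors are orthogonal to $w^0$. Let $x$ be a unit eigenvector of $L_\gamma$ whose eigenvalue $1-\rho$ is among the $K$ smallest. Then

$$\langle x,(\rho-N^0)f\rangle=0\ \text{ for all }f\perp w^0,\qquad\rho\ge t_{0,m}.$$

Repeat Steps 2 and 3 of Section 4.4 with the single matrix $M=N^0/u$, where $u=t_0^2$ and $r=\rho/u$. If $\bar r=\infty$, we conclude as before.

Otherwise $\bar u>0$ and $\bar\rho=\bar r\bar u\ge\sqrt{\bar u}$. The vector $x$ is then asymptotically orthogonal to every sequence converging to an element of the closure of $(\bar\rho-\mathcal N^0)\mathcal H_1$. Since $\mu_0^2=4\mu^2\le d$, Lemma 4.3 shows that each $\phi\in\Phi$ is orthogonal to the kernel of $\bar\rho-\mathcal N^0$. Hence $\phi$ lies in that closure, and $\langle x,\phi\rangle\to0$.

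(b) Here $L_\gamma=I-N^0$, and $2\mu\le d<4\mu^2$ gives $d>1$. The eigenvalue of $\mathbb EB^0$ on constants is nonpositive, so only $k-1$ of the $c_i$ are nonzero. By Lemma 4.5(a), at most $k-1$ eigenvalues of $N^0$ exceed $t_0+o(1)$.

By Lemmas 4.5(b) and 4.1, there are $\delta,c>0$ such that, for large $n$, every $\phi\in\Phi$ has spectral mass at least $c$ above $t_0+\delta$. Hence $\operatorname{sep}(V_{k-1})\ge c$. ∎

## 6 Concluding remarks and future research directions

Normalizing the two subgraphs separately allows a vertex to be a leaf in one and the centre of a large star in the other, at no cost in either. This makes the two spectral edges add, and limits SPONGE$_{sym}$ to the threshold of its positive subgraph. The Signed Laplacian normalizes by the total degree and avoids this effect.

The results are asymptotic. The trees of Lemma 4.4 have positive density, but that density is very small when $d$ or $m$ is large. Our theorems therefore do not conflict with the good performance reported in [CSST20] at $n=5000$. It would be useful to know how fast $d$ must grow with $n$ for the obstruction to disappear.

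Theorem 3.3 is proved only for $d_+>1$ and $\gamma^\pm>d_\pm-1$. For other parameters we show that the cluster centroids merge, which is weaker. Neither statement excludes a procedure that magnifies the vanishingly small entries of a localized eigenvector. For unequal clusters the degrees in $G^+$ already carry information, so a different notion of threshold is needed.

## References

[AL07] D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.

[BLM18] C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

[BN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[CDGT19] M. Cucuringu, P. Davies, A. Glielmo, H. Tyagi. SPONGE: a generalized eigenproblem for clustering signed networks. arXiv:1904.08575.

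[CHH88] M. Cowling, U. Haagerup, R. Howe. Almost $L^2$ matrix coefficients. *J. Reine Angew. Math.*, 1988.

[CSST20] M. Cucuringu, A. V. Singh, D. Sulem, H. Tyagi. Regularized spectral methods for clustering signed networks. arXiv:2011.01737.

[DCT20] L. Dall'Amico, R. Couillet, N. Tremblay. Optimal Laplacian regularization for sparse spectral community detection. arXiv:1912.01419.

[DM26a] D. Dong, T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

[DM26b] D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

[H24] R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 2. Cambridge University Press, 2024.

[HHMRS26] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[HLM12] S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. Preprint, 2012.

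[LMX15] M. Lelarge, L. Massoulié, J. Xu. Reconstruction in the labelled stochastic block model. *IEEE Trans. Netw. Sci. Eng.*, 2015.

[MRW24] S. Mohanty, P. Raghavendra, D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

[MTH19] P. Mercado, F. Tudisco, M. Hein. Spectral clustering of signed graphs via matrix power means. arXiv:1905.06230.

[QR13] T. Qin, K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NIPS*, 2013.

[SKLZ15] A. Saade, F. Krzakala, M. Lelarge, L. Zdeborová. Spectral detection in the censored block model. *ISIT*, 2015.

[SKZ14] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

[SM22] L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

[SZ25] L. Stephan, Y. Zhu. Community detection with the Bethe-Hessian. arXiv:2411.02835.

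[WF09] Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.

[WWS22] X. Wang, P. Wang, A. M.-C. So. Exact community recovery over signed graphs. arXiv:2202.12255.

[ZR18] Y. Zhang, K. Rohe. Understanding regularized spectral clustering via graph conductance. *NeurIPS*, 2018.

## Appendix A. Summary of technical tools

**(A.1) Local convergence** [H24, Chapter 3; AL07]. For each finite rooted labelled signed ball, the fraction of vertices of the SSBM having that ball converges in probability to its probability in the tree of Section 4.1. This is local convergence of finite-type inhomogeneous random graphs, with the signs as independent edge marks. The limit satisfies the mass transport principle: $\mathbb E\sum_vf(o,v)=\mathbb E\sum_vf(v,o)$ for every nonnegative function $f$ of the doubly rooted labelled tree.

**(A.2) Non-backtracking spectrum** [SM22, Theorem 2, with weights $\pm1$]. Let $\widehat B$ be the matrix indexed by the oriented edges of the graph of $B$, with entry $B_{vv'}$ at $((u,v),(v,v'))$ for $v'\ne u$, and zero elsewhere. Suppose $d_\bullet>1$. The eigenvalues of $\widehat B$, with algebraic multiplicity, consist of one eigenvalue $\nu_i+o(1)$ for each $i$ with $|\nu_i|>\sqrt{d_\bullet}$, and others of modulus at most $\sqrt{d_\bullet}+o(1)$. The errors tend to zero in probability.

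**(A.3) Ihara–Bass formula with signs** [WF09]. If the graph of $B$ has $n_e$ edges, then

$$\det(z-\widehat B)=(z^2-1)^{n_e-n}\det(z^2-1+D-zB).$$

**(A.4) Random permutations.** Let $f,f'\in[-1,1]^n$, and let $\pi$ be a uniform cluster-preserving permutation. Then

$$\mathbb P\big(|\langle f,f'\circ\pi\rangle-\langle\Pi f,\Pi f'\rangle|>\varepsilon\big)\le2e^{-\varepsilon^2n/32}.$$

This is Azuma's inequality for the martingale that reveals $\pi$ one value at a time, since a transposition changes the inner product by at most $4/n$.
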